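# A Short Proof that Online Monotone Optimization Strictly Contains Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gemp and Mahadevan introduced online monotone optimization, in which the learner's loss is the integral of a monotone map along a line segment. Their main theorem states that this framework strictly contains online convex optimization. We give a short, self-contained proof. Strictness comes from the map $F(r,c)=(-c^2,2rc)$ on the unit square. One factorization shows that it is monotone. Its loss is the monomial $rc^2/3$, which vanishes at two corners and is positive between them. The proof uses no Jacobians, eigenvalues, Hessians or representation theorems. The example also repairs the original argument, whose map is not monotone.

## 0.1 Introduction

In online convex optimization (OCO) [11], a learner repeatedly chooses a point and pays a convex loss. When several learners act at once, their stacked gradients need not be the gradient of any function. Online monotone optimization (OMO) [1] asks only that this vector field be monotone, and obtains a loss by integrating it. Theorem 1 of [1] says that every OCO problem arises in this way and that some OMO problem has a non-convex loss.

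The second assertion requires more than a monotone map that is not a gradient. A quarter-turn rotation is such a map, but its loss is convex, as is the loss of every affine monotone map [1]. Meng and Liu [4] use non-conservative maps to motivate a version of OMO without loss functions. Here we keep the loss of [1] and prove the assertion about it.

The argument in [1] takes a quadratic map, finds the eigenvalues of its Jacobian, integrates it by computer algebra, and examines the Hessian of the result. That map fails to be monotone (Appendix 5.2). The same authors return to the theorem in [2, Theorem 1 and Appendix A.4], which is the closest earlier work. As we recall that appendix, it uses $(r^2+2rc+c^2,\,-2r^2+2rc+c^2)$ and proceeds through a symmetrized Jacobian and a Hessian. We have not rechecked this description, and no proof below depends on it. The idea of using a quadratic two-player game on the unit square is theirs.

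Our contribution is an example for which these matrix calculations are unnecessary. We combine it with classical one-variable arguments (see [7, Section 24]), written out in full, so that the proof relies on no outside theorem beyond elementary calculus. Section 1 gives the definitions. Section 2 proves the theorem and discusses the example. Section 3 and the Appendix recover the regret bound of [1] by a standard argument.

## 1 Technical Background

Throughout, $\mathcal X\subseteq\mathbb R^n$ is nonempty and convex. A map $F$ on $\mathcal X$ assigns a nonempty set $F(x)\subseteq\mathbb R^n$ to each $x\in\mathcal X$. It is *monotone* if
$$\langle z-z',x-x'\rangle\ge0\quad\text{whenever } z\in F(x),\ z'\in F(x').$$
The subdifferential of $f:\mathcal X\to\mathbb R$ is
$$\partial f(x)=\{z: f(y)\ge f(x)+\langle z,y-x\rangle\ \ \forall y\in\mathcal X\}.$$
Convex losses are taken to have a subgradient at every point. This is implicit in [1], since it is what makes $\partial f$ a map on $\mathcal X$.

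Let $F$ be monotone and let $a,b\in\mathcal X$. For $\tau\in[0,1]$, choose $z_\tau\in F(a+\tau(b-a))$ and put $\varphi(\tau)=\langle z_\tau,b-a\rangle$. Monotonicity of $F$ makes $\varphi$ nondecreasing. Hence the Riemann integral
$$\int_a^b F:=\int_0^1\varphi(\tau)\,d\tau$$
exists and lies between $\varphi(0)$ and $\varphi(1)$:
$$\langle z_0,b-a\rangle\ \le\ \int_a^bF\ \le\ \langle z_1,b-a\rangle. \tag{1}$$
This bound also appears in [1], where it is credited to [9].

The choices $z_\tau$ do not affect the integral. Any other choice $\tilde\varphi$ satisfies $\varphi(\sigma)\le\tilde\varphi(\tau)\le\varphi(\sigma')$ for $\sigma<\tau<\sigma'$, so it agrees with $\varphi$ except at the endpoints and at countably many jumps.

A map is *conservative* if its integral around every closed path is zero. We will only use this property for triangles.

## 2 The Containment and Its Strictness

In $\mathrm{OCO}(f_t,\mathcal X)$, the learner chooses $x_t\in\mathcal X$, is shown a convex function $f_t$, and pays $f_t(x_t)$. The protocol $\mathrm{OMO}(F_t,\mathcal X)$ differs in how the loss is specified.

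**Algorithm 1** Online Monotone Optimization [1]

In each round $t=1,2,\dots$:

1. The learner chooses $x_t\in\mathcal X$.
2. The environment reveals a monotone map $F_t$, a reference point $o_t\in\mathcal X$, and a number $f_{o_t}$.
3. The learner pays $f_t(x_t)$, where $f_t(x)=f_{o_t}+\int_{o_t}^xF_t$.

The comparison is made round by round, so we drop the index $t$.

**Theorem 1.** *OCO is strictly contained in OMO. More precisely:*

*(i) If $f$ is convex, then $\partial f$ is monotone and $\int_a^b\partial f=f(b)-f(a)$ for all $a,b\in\mathcal X$. Thus, for any $o$ and with $f_o=f(o)$, the problems $\mathrm{OMO}(\partial f,\mathcal X)$ and $\mathrm{OCO}(f,\mathcal X)$ have the same loss.*

*(ii) Conversely, if $F$ is monotone and conservative, then its loss $f$ is convex and $F(x)\subseteq\partial f(x)$ for all $x$.*

*(iii) There is a monotone map on $[0,1]^2$ whose loss is not convex, and is therefore the loss of no OCO problem.*

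*Proof.* (i) For $z\in\partial f(x)$ and $w\in\partial f(y)$, the definition of a subgradient gives
$$\langle z,y-x\rangle\le f(y)-f(x)\le\langle w,y-x\rangle. \tag{2}$$
The outer terms show that $\partial f$ is monotone. Cut the segment from $a$ to $b$ into $m$ equal pieces and sum (2) over them. This places $f(b)-f(a)$ between the left and right Riemann sums of $\varphi$. Both tend to $\int_a^b\partial f$ as $m\to\infty$.

(ii) The integral around the triangle $o,x,y$ is zero, so (1) gives
$$f(y)-f(x)=\int_x^yF\ \ge\ \langle z,y-x\rangle\qquad\text{for all } z\in F(x).$$
Thus $F(x)\subseteq\partial f(x)$. The function $f$ is the pointwise maximum of the affine functions $y\mapsto f(x)+\langle z,y-x\rangle$, so it is convex.

(iii) Write $x=(r,c)$ and take
$$F(r,c)=(-c^2,\ 2rc),\qquad o=(0,0),\qquad f_o=0.$$
Since $2(rc-r'c')=(r+r')(c-c')+(r-r')(c+c')$, we have
$$\langle F(x)-F(x'),x-x'\rangle=(r+r')(c-c')^2\ \ge\ 0. \tag{3}$$
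So $F$ is monotone. Its loss is
$$f(x)=\int_0^1\langle F(\tau x),x\rangle\,d\tau=\int_0^1\tau^2rc^2\,d\tau=\tfrac13rc^2. \tag{4}$$
This is zero at $(1,0)$ and $(0,1)$ and positive at their midpoint, so it is not convex. $\square$

### 2.1 Discussion of the Example

The following remarks are not needed for the proof. They show that the simpler example gives up nothing.

**It is a two-player game.** Let one player choose $r$ to minimize $V=-rc^2$, and let the other choose $c$ to minimize $-V$. Their stacked gradients form $F$. Since $V$ is convex in $r$ and concave in $c$, inequality (3) is an instance of Rockafellar's result that saddle functions give monotone maps [8]. Non-convex losses therefore already occur in zero-sum games. In particular, the expression $V(r,c_0)-V(r_0,c)$ in [2, equation (21)] is not the straight-line loss of every convex-concave game: at $(r_0,c_0)=(0,0)$ it is identically zero here, unlike (4).

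**It can map $\mathcal X$ into itself.** The protocol in [1] is printed with $F_t:\mathcal X\to\mathcal X$. To meet this literally, use
$$\tfrac12\big(F+(1,0)\big)=\big(\tfrac12(1-c^2),\ rc\big).$$
This map is monotone and sends the square into itself. Its loss $\frac12(f+r)$ is non-convex.

**Every reference point works.** Let $o=(r_0,c_0)$ be any point of the square. Apply (3) to $o+\tau(x-o)$ and $o$, divide by $\tau$, and integrate. The result is
$$f(x)=f_o+\langle F(o),x-o\rangle+\tfrac13(r+2r_0)(c-c_0)^2.$$
Its Hessian determinant is $-\frac49(c-c_0)^2$, so it is not convex. This includes the choice $o=(1,1)$ made in [1].

**Its degree and dimension are the least possible.** For a monotone affine map $F(x)=Ax+v$, the loss is
$$f_o+\langle F(o),x-o\rangle+\tfrac12\langle A(x-o),x-o\rangle.$$
Its second derivative along the segment from $a$ to $b$ is $\langle A(b-a),b-a\rangle\ge0$, so it is convex. If $\mathcal X$ lies in a line, then integrals around triangles vanish by additivity, and the proof of (ii) shows that every loss is convex.

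**Strictness holds on every convex set of dimension at least two.** Put the origin $o$ in the relative interior of $\mathcal X$. Choose orthonormal vectors $e_1,e_2$ in the span of $\mathcal X$, with corresponding coordinates $r,c$. The map $x\mapsto x-|c|e_1$ is the identity minus a nonexpansive map, so it is monotone by Cauchy–Schwarz. With $f_o=0$, its loss is $\frac12(\|x\|_2^2-r|c|)$. For small $\varepsilon>0$, the two points $\varepsilon(2e_1\pm e_2)$ lie in $\mathcal X$ and have loss $\frac32\varepsilon^2$, while their midpoint has loss $2\varepsilon^2$.

## 3 Derivation of the No-Regret Guarantee

Following [1], the regret against a comparator $u\in\mathcal X$ is the sum of the integrals from $u$ to the points played. For any $z_t\in F_t(x_t)$, bound (1) gives
$$\mathrm{regret}_T(u):=\sum_{t=1}^T\int_u^{x_t}F_t\ \le\ \sum_{t=1}^T\langle z_t,x_t-u\rangle. \tag{5}$$
When $F_t=\partial f_t$, Theorem 1(i) shows that this regret equals $\sum_t(f_t(x_t)-f_t(u))$. The containment therefore preserves regret as well as loss.

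The right side of (5) is the regret for linear losses, which mirror descent controls.

**Algorithm 2** Online Monotone Mirror Descent (OMoMD)

Given a link function $g:\mathbb R^n\to\mathcal X$, set $\theta_1=0$. In each round $t=1,2,\dots$:

1. Play $x_t=g(\theta_t)$.
2. Observe $z_t\in F_t(x_t)$ and set $\theta_{t+1}=\theta_t-z_t$.

The learning rate is carried by $g$. Appendix 5.1 proves the resulting bound for every comparator, including the best point in hindsight used in [1].

## 4 Conclusion

The containment of OCO in OMO follows from summing the subgradient inequality along a segment. Its strictness follows from the two identities (3) and (4) for the zero-sum game with payoff $rc^2$. No example of lower dimension, and no polynomial example of lower degree, exists.

## 5 Appendix

### 5.1 OMoMD Regret Bound

Theorem 2 of [1] is deduced there from results in [10]. We prove it directly to keep this paper self-contained. The method is the usual potential argument for dual averaging [5, 3, 6], and we claim no novelty for it.

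Let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$. Of the $(1/\eta)$-strong convexity of $R$, we use only the midpoint inequality
$$R\Big(\frac{x+y}2\Big)\le\frac{R(x)+R(y)}2-\frac{\|x-y\|^2}{8\eta}. \tag{6}$$

**Theorem 2.** *Let $R$ be $(1/\eta)$-strongly convex on $\mathcal X$. Run OMoMD on monotone maps $F_t$ with $g(\theta)=\arg\max_{x\in\mathcal X}(\langle x,\theta\rangle-R(x))$, where the maximum is assumed to be attained. Then, for all $u\in\mathcal X$,*
$$\mathrm{regret}_T(u)\le R(u)-\min_{\mathcal X}R+\eta\sum_{t=1}^T\|z_t\|_*^2. \tag{7}$$

*Proof.* Put $H_t(x)=R(x)+\sum_{s<t}\langle z_s,x-x_s\rangle$. The point $x_t$ minimizes $H_t$; call the minimum $m_t$. The function $H_t$ also satisfies (6), and its value at $(x+x_t)/2$ is at least $m_t$. Hence $H_t(x)\ge m_t+\|x-x_t\|^2/(4\eta)$ for every $x\in\mathcal X$, and so
$$H_{t+1}(x)\ \ge\ m_t+\frac{\|x-x_t\|^2}{4\eta}-\|z_t\|_*\|x-x_t\|\ \ge\ m_t-\eta\|z_t\|_*^2.$$
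Since $m_1=\min R$, induction gives $H_{T+1}(u)\ge\min R-\eta\sum_t\|z_t\|_*^2$. By (5), $\mathrm{regret}_T(u)\le R(u)-H_{T+1}(u)$, which proves (7). $\square$

If the values of $F_t$ have dual norm at most $L_t$, which is the sense of "$L_t$-Lipschitz" used in [1, Theorem 2], then $L_t$ may replace $\|z_t\|_*$ in (7).

For the Euclidean norm, take $R(x)=\|x\|_2^2/(2\eta)$. If $\|u\|_2\le B$ and $\frac1T\sum_tL_t^2\le L^2$, then $\eta=B/(L\sqrt{2T})$ gives regret at most $BL\sqrt{2T}$. On $\mathcal X=\mathbb R^n$ the update is $x_{t+1}=x_t-\eta z_t$, the online monotone descent of [1].

Our normalization is that of the regularized-leader algorithm analyzed in the proof in [1]. The pseudocode there has an additional factor $\eta$ in the update of $\theta_t$. An update $\theta_{t+1}=\theta_t-\alpha z_t$ amounts to replacing $R$ by $R/\alpha$, so Theorem 2 covers it with the bound $(R(u)-\min R)/\alpha+\alpha\eta\sum_t\|z_t\|_*^2$.

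### 5.2 The Original Counterexample

The map proposed in the August 2016 version of [1] is $G(r,c)=(r^2-rc+c^2)\,(1,1)$ on $[0,1]^2$. At $x=(1,\frac12)$ and $x'=(1,0)$,
$$\langle G(x)-G(x'),x-x'\rangle=\big(\tfrac34-1\big)\cdot\tfrac12=-\tfrac18.$$
So $G$ is not monotone. Its Jacobian does have nonnegative eigenvalues, but for a nonsymmetric matrix this does not imply a nonnegative quadratic form.
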